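# The Adaptive Complexity of Learning a Hypermatching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, for every query budget, how many rounds are needed to learn a hidden hypermatching on $n$ vertices from edge-detecting queries. With $n^{1+\gamma}$ queries the answer is $\Theta\big(\log n\cdot\log(2+1/\gamma)/\log(2+\gamma)\big)$. In particular, our algorithm SIFT learns any hypermatching with an optimal $O(n\log n)$ queries in $O(\log n\log\log n)$ rounds. The best previous algorithm with near-linear query complexity uses $O(n\log^5 n)$ queries and $O(\log^3 n)$ rounds. The $\log\log n$ factor is necessary for every algorithm with $n\,\mathrm{polylog}(n)$ queries, and $O(\log n)$ rounds require $n^{1+\Omega(1)}$ queries. The lower bound holds even for finding a single maximal edge-free set.

## 1 Introduction

In this paper we study the tradeoff between rounds and queries in exact learning. An *edge-detecting query* to a hidden hypergraph on $n$ vertices $V$ is a set $S\subseteq V$. Its answer is $f(S)=1$ if $S$ contains an edge and $f(S)=0$ otherwise. The goal is to recover all edges. This is the problem of learning a monotone DNF from membership queries, and it models experiments that test whether a pool of chemicals contains a reacting group [AC06].

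General hypergraphs require a number of queries exponential in the edge size [AC08], so efficient learning needs structure. A basic example is a *hypermatching*, whose edges are nonempty, pairwise disjoint, and of arbitrary sizes. Hypermatchings are exactly the monotone read-once DNFs, and are learnable with polynomially many queries [AHK93].

Experiments are slow but can be run side by side. The time spent by a learner is therefore measured by its *adaptivity*, the number of rounds of queries, where a query may depend only on answers from earlier rounds. When all edges have size two, one round of $O(n\log n)$ random queries suffices [ABKRS04]. Edges of different sizes make the problem sequential. A random set that is dense enough to contain a large edge almost always contains a small one, and then its answer says nothing about the large edge.

### 1.1 Few rounds with few queries

Balkanski, Hanguir and Wang [BHW22] initiated the study of adaptivity for hypermatchings. They learn with $O(n\log^5n)$ queries in $O(\log^3n)$ rounds, or with $O(n^2\log^3n)$ queries in $O(\log n)$ rounds. They also prove that polynomially many queries require $\Omega(\log\log n)$ rounds. For the related problem of finding a basis of a graphic matroid with polynomially many queries, the number of rounds is $\Theta(\log n)$ [KPS25].

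These lower bounds treat all polynomial budgets alike, although $n\log n$ and $n^2$ experiments are very different costs. They leave open how many rounds a query-efficient learner needs, and whether saving queries costs any rounds at all.

### 1.2 Our contribution

Let $R(n,Q)$ be the least number of rounds in which a randomized algorithm with at most $Q$ queries learns every hypermatching on $n$ vertices with probability at least $2/3$. Define

$$\Phi(n,\gamma)=\log n\cdot\frac{\log(2+1/\gamma)}{\log(2+\gamma)} .$$

**Theorem 1.** *There is a constant $C$ such that, for $Cn\log n\le Q=n^{1+\gamma}\le 2^n$,*
$$R(n,Q)=\Theta(\Phi(n,\gamma)).$$
*The implied constants are absolute, and $\gamma$ may depend on $n$.*

This covers every meaningful budget, up to the constant $C$. There are $2^{\Omega(n\log n)}$ matchings, so $\Omega(n\log n)$ queries are necessary, and there are only $2^n$ distinct queries.

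| | *queries* | *rounds* |
|---|---|---|
| [BHW22] | $O(n\log^5n)$ | $O(\log^3n)$ |
| [BHW22] | $O(n^2\log^3n)$ | $O(\log n)$ |
| [BHW22] | $\mathrm{poly}(n)$ | $\Omega(\log\log n)$ |
| **This paper** | from $Cn\log n$ to $n\,\mathrm{polylog}(n)$ | $\Theta(\log n\log\log n)$ |
| **This paper** | $n^{1+\gamma}$, $\gamma\le1$ | $\Theta(\log n\cdot\log(2/\gamma))$ |
| **This paper** | $n^{1+\gamma}$, $\gamma\ge1$ | $\Theta(\log n/\log(1+\gamma))$ |

The main contribution is the regime $\gamma\to0$, where the lower bound is superlogarithmic. Appendix A compares our results and techniques with earlier work.

### 1.3 Paper organization

Section 2 explains the design of SIFT, and Section 3 gives the algorithm and its guarantee. Section 4 presents the lower bound. Complete proofs are in Appendices B and C. Throughout, $L=\ln n$, and $n$ exceeds a sufficiently large absolute constant.

## 2 SIFT Overview

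As in [BHW22], we find edges in roughly increasing order of size, using random sets that contain a single edge. This section informally describes the three choices that make the approach optimal.

**Discarding a vertex vs. learning an edge.** Learning an edge of size $s$ from a set that contains it costs about $s\log n$ queries, and many sampled sets may contain the same edge. However, an edge stops interfering with later queries as soon as *one* of its vertices is discarded. We find such a vertex with polylogarithmically many queries, in a way that selects the same vertex from every sample isolating that edge. All edges are then learned at the end, in parallel and once each.

**Spending surplus queries on larger steps.** Once all remaining edges have size at least $s$, there are at most $n/s$ of them. The budget exceeds this number by a factor $Qs/n$. Drawing correspondingly more samples reaches edges that are larger by a factor
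$$1+\Theta\!\left(\frac{\log(Qs/n)}{\log n}\right). \tag{1}$$
Iterating (1) from $s=1$ to $s=n$ takes $\Theta(\Phi(n,\gamma))$ steps. For near-linear $Q$, passing from size $2^j$ to size $2^{j+1}$ takes about $(\log n)/j$ steps. The harmonic sum over $j$ is the source of the $\log\log n$ factor.

**Leaving small edges behind.** For small $s$ there is little surplus, and we cannot afford to find every edge of the current size in one step. We remove a constant fraction of them and move on. The density increases slowly enough that missed edges are removed faster than their interference grows.

## 3 The Algorithm

The algorithm maintains a set $X$ of surviving vertices. An edge is *alive* if it is contained in $X$. A *random subset of rate $p$* includes each vertex independently with probability $p$. We give the vertices distinct names of $\lceil\log_2n\rceil$ bits, and write $Z^{b,c}$ for the vertices of $Z$ whose $b$-th bit is $c$.

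The subroutine DISCARD takes a list of *marking sets* $Z_1,\dots,Z_J\subseteq V$, which is shared by all its samples.

> **Algorithm 1.** DISCARD$(X,p,T,(Z_1,\dots,Z_J))$
>
> 1. Draw a $\mathrm{Poisson}(T)$ number of independent random subsets $S\subseteq X$ of rate $p$, called *samples*. Query $f(S)$ for each.
> 2. For each sample with $f(S)=1$, query $f(S\setminus Z_j^{b,c})$ for all $j,b,c$. Call $j$ *clean* if, for every $b$, exactly one $c\in\{0,1\}$ gives answer $0$. If some $j$ is clean, take the first one, and let $v_S$ be the vertex named by these bits, if there is one.
> 3. Query $f(S\setminus\{v_S\})$ whenever $v_S$ is defined.
>
> **return** $X\setminus\{v_S: f(S\setminus\{v_S\})=0\}$

SIFT calls DISCARD until no edge is alive, and then recovers the edges. It reports failure if it is about to exceed $Q$ queries.

> **Algorithm 2.** SIFT$(Q)$
>
> Set $X\leftarrow V$ and $s\leftarrow1$.
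>
> **Small edges** (only if $Q<nL^{14}$). While $s<2L^{14}$:
> - set $T\leftarrow400n/s$ and draw a random subset $Z\subseteq V$ of rate $1/(2s)$;
> - $X\leftarrow$ DISCARD$(X,\,T^{-1/s},\,T,\,(Z))$;
> - $s\leftarrow\big(1+\frac1{200L}\big)s$.
>
> At the end of this stage, set $s\leftarrow L^{14}$.
>
> **Large edges.** While $s\le n$:
> - draw a list $\mathcal Z$ containing $\lceil32L\rceil$ random subsets of $V$ of rate $2^{-i-1}$ for each $i=0,\dots,\lceil\log_2n\rceil$;
> - $X\leftarrow$ DISCARD$\big(X,\,(s/2n)^{1/s},\,Q/L^5,\,\mathcal Z\big)$;
> - $s\leftarrow\big(1+\frac{\ln(Qs/n)}{4L}\big)s$.
>
> **Recovery.** For all $v\in V\setminus X$ in parallel, find the edge contained in $X\cup\{v\}$ (Lemma 6). Return these edges.

### 3.1 Analysis

**Theorem 2.** *There is a constant $C$ such that, for $Cn\log n\le Q=n^{1+\gamma}\le2^n$, SIFT makes at most $Q$ queries in $O(\Phi(n,\gamma))$ rounds and learns any hypermatching with probability at least $1-1/n$.*

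The proof is in Appendix B. Lemmas 1 and 2 show that DISCARD removes at most one vertex per edge, and bound the probability that it removes one. For small edges, a single recurrence controls both the interference from missed edges (Lemma 3) and the total number of positive samples (Lemma 4). Lemma 5 proves the step size (1) for large edges, and Lemma 6 handles recovery.

## 4 The Lower Bound

A set is *edge-free* if it contains no edge. A learner that knows the hypermatching can output a maximal edge-free set without further queries. Theorem 1 therefore follows from Theorem 2 and the next result.

**Theorem 3.** *There is a constant $c>0$ with the following property. For $3n\le Q=n^{1+\gamma}\le2^n$, there is a distribution over hypermatchings on which every algorithm with fewer than $c\,\Phi(n,\gamma)$ rounds, and at most $Q$ queries per round, outputs a maximal edge-free set with probability $o(1)$. The $o(1)$ is uniform in $Q$.*

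The proof is in Appendix C. The hard instance consists of layers of random edges whose sizes grow as in (1). A usual layered argument would show that the queries in round $i$ reveal nothing about later layers. For small $\gamma$ this is false. A learner can concentrate its queries on a few subsets of $V$, find edges that lie many layers ahead, and use them to construct dense edge-free sets.

We allow such progress and bound its extent. Call a set *cleared* if it lies in an earlier query whose edges have all been revealed to the learner. We prove that before round $i$ only a tiny fraction of the sets of the size of layer $i$ are cleared (Lemma 10). There are two kinds of queries.

- **Heavy queries** contain many uncleared sets of the current size. With high probability they contain an edge of the current layer, so their answers are predictable (Lemma 12).
- **Light queries** contain few such sets, although they may be dense. An entropy inequality (Lemma 9) shows that they contain far fewer of the slightly larger sets whose subsets are mostly uncleared. The saving pays for a union bound over all $Q$ queries.

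The theorem also applies to matroids. Identify $V$ with the edge set of a graph in which each hyperedge forms a cycle, these cycles are vertex-disjoint, and all other graph edges are isolated. The maximal edge-free sets are then exactly the spanning forests.

**Corollary 1.** *Finding a basis of a graphic matroid on $n$ elements requires $\omega(\log n)$ rounds with $n^{1+o(1)}$ independence queries per round, and $\Omega(\log n\log\log n)$ rounds with $n\,\mathrm{polylog}(n)$ queries per round.*

# Appendix

## A Comparison with Previous Work

**Algorithms.** Sampling sets that contain a unique edge, at a density tuned to a growing edge size, is due to [BHW22]. So is the recovery of an edge by halving, which is a form of group testing (see also [ART25]).

Probing a random set of survivors and discarding individual blocking elements goes back to [KUW88] and underlies adaptive sequencing [BRS19, BBS20]. Lemma 4 charges queries to a geometrically decaying population of survivors, as in the query analysis of [BBS20]. Reading the name of an isolated element from bit tests is standard [CM05].

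What is new is the combination of a shared choice of discarded vertex, deferred recovery, and the two schedules for $s$.

**Lower bounds.** Layered hard instances appear in [KUW88, BS18, BHW22]. For constant $\gamma$, our $\Omega(\log n)$ bound parallels that of [KPS25] for graphic matroids, and we do not regard that case as the main novelty. Corollary 1 shows that their $O(\log n)$ rounds cannot be achieved with $n^{1+o(1)}$ queries.

Lemma 9 is a robust inequality of Kruskal–Katona type, proved by the standard entropy method. The successive conditioning in Lemma 12 follows the usual proof of the Lovász local lemma. The new ingredient is the invariant of Lemma 10, which tolerates information leaking from later layers.

## B Analysis of SIFT

We use one tail bound repeatedly. If $Y$ is Poisson with mean $\lambda$, then $\mathbb E[e^Y]\le e^{2\lambda}$, so
$$\Pr[Y>2\lambda+4L]\le n^{-4}. \tag{2}$$

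### B.1 One call to DISCARD

**Lemma 1.** *DISCARD uses three rounds, one query per sample, and $O(JL)$ further queries per positive sample. An alive edge $e$ loses exactly one vertex if*

*(a) some sample contains $e$ and no other edge, and*

*(b) $|Z_j\cap e|=1$ for some $j$.*

*No other vertices are discarded.*

*Proof.* The costs follow from the description. A sample with no edge discards nothing. A sample with two or more edges also discards nothing, because deleting one vertex cannot destroy two disjoint edges.

Suppose $e$ is the only edge in $S$. Then $f(S\setminus Z)=0$ exactly when $Z$ meets $e$. If $Z_j\cap e=\emptyset$, all answers for $j$ are $1$. If $|Z_j\cap e|\ge2$, two of these vertices differ in some bit, and both answers for that bit are $0$. If $Z_j\cap e=\{v\}$, then $j$ is clean and the answers spell the name of $v$.

Thus $v_S$ is defined exactly when (b) holds. In that case it lies in $e$, passes step 3, and depends only on $e$ and the marking sets. $\square$

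We say that $e$ is *killed* when it loses a vertex. The *load* of a call is $\sum_{e\text{ alive}}p^{|e|}$.

**Lemma 2.** *Condition on the execution before a call whose load is at most $1/2$. Then (a) and (b) are independent, different alive edges are killed independently, and (a) holds for $e$ with probability at least $1-\exp(-Tp^{|e|}/2)$. Moreover, if $d\ge1$ and $d/2\le|e|\le d$, a random set of rate $1/(2d)$ meets $e$ in exactly one vertex with probability at least $1/8$.*

*Proof.* A sample has $e$ as its only edge with probability $p^{|e|}\prod_{e'\ne e}(1-p^{|e'|})\ge p^{|e|}/2$, where the product is over alive edges. For one sample, these events are mutually exclusive across edges. Their counts over a Poisson number of samples are therefore independent Poisson variables.

The events (b) are independent across edges because edges are disjoint, and they are independent of the samples. The last probability in the statement is $\frac{|e|}{2d}(1-\frac1{2d})^{|e|-1}\ge\frac14\cdot\frac12$. $\square$

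### B.2 Small edges

Let $\alpha=1/200$, and define
$$s_t=(1+\alpha/L)^t,\qquad T_t=400n/s_t,\qquad w_t(e)=T_t^{-|e|/s_t}.$$
The iterations are $t=0,\dots,\tau-1$, where $\tau=O(L\ln L)$ is the first index with $s_\tau\ge2L^{14}$. For $t\le\tau$ we have $T_t\ge\sqrt n$. An alive edge $e$ lies in a given sample of iteration $t$ with probability $w_t(e)$.

At the start of iteration $t$, or at the end of the loop if $t=\tau$, put
$$A_t=\sum_{e\text{ alive},\ |e|\le s_t}w_t(e),\qquad B_t=\sum_{e:\ |e|>s_t}w_t(e).$$
The second sum has at most $n/s_t$ terms, each at most $1/T_t$, so $B_t\le1/400$. Call $t$ *good* if $A_t\le1/4$ and every alive edge has size at least $s_t/2$.

**Lemma 3.** *With probability $1-O(n^{-3})$, every $t\le\tau$ is good and, for every $t<\tau$,*
$$A_{t+1}\le0.97A_t+2B_t+2/L. \tag{3}$$
*In particular, all edges alive at the end of the stage have size at least $L^{14}$.*

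*Proof.* First, weights grow slowly. For $|e|\le s_{t+1}$,
$$\ln\frac{w_{t+1}(e)}{w_t(e)}\le s_{t+1}\Big(\frac{\ln T_t}{s_t}-\frac{\ln T_{t+1}}{s_{t+1}}\Big)=\frac\alpha L\ln T_t+\ln\Big(1+\frac\alpha L\Big)\le2\alpha .$$

Condition on a history in which $t$ is good. The load is at most $A_t+B_t\le1/2$. Each edge counted in $A_t$ has $T_tw_t(e)\ge1$ and $s_t/2\le|e|\le s_t$. By Lemma 2, these edges are killed independently, each with probability at least $(1-e^{-1/2})/8\ge1/24$.

Each of them has weight at most $T_t^{-1/2}\le n^{-1/4}$, so their squared weights sum to at most $n^{-1/4}/4$. By Hoeffding's inequality, their surviving $w_t$-weight exceeds $\frac{23}{24}A_t+\frac1L$ with probability at most $\exp(-8n^{1/4}/L^2)\le n^{-4}$. Otherwise,
$$A_{t+1}\le e^{2\alpha}\Big(\frac{23}{24}A_t+\frac1L+B_t\Big),$$
which implies (3).

A fixed edge survives at least $120L$ good iterations with $s_t\ge|e|$ with probability at most $(23/24)^{120L}\le n^{-5}$. Hence, with probability $1-O(n^{-3})$, no edge does so, and (3) holds in every good iteration.

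On this event we use induction. The index $0$ is good, since $A_0\le n/T_0=1/400$. Suppose $0,\dots,t$ are good. Then (3) gives
$$A_{t+1}\le0.2425+0.005+2/L\le1/4.$$
If $|e|<s_{t+1}/2$, every index $t'$ with $|e|\le s_{t'}\le2|e|$ is at most $t$. There are at least $(L\ln2)/\alpha-1\ge120L$ such indices, so $e$ has been killed. Thus $t+1$ is good. $\square$

**Lemma 4.** *With probability $1-O(n^{-3})$, the small-edge stage makes $O(nL)$ queries.*

*Proof.* Summing a geometric series gives $\sum_tT_t=O(nL)$. By (2), this bounds the number of samples.

Fix an edge $e$ and count backwards, $j=0,1,\dots$, through the iterations with $s_t<|e|$. At the $j$-th one we have $|e|/s_t\ge1+j\alpha/L$. Since $\ln T_t\ge L/2$,
$$T_tw_t(e)=T_t^{1-|e|/s_t}\le e^{-j\alpha/2}.$$
Summing over $j$ and over at most $n$ edges gives $\sum_tT_tB_t=O(n)$.

Now multiply (3) by $T_t\ge T_{t+1}$ and sum over $t<\tau$. Since $T_0A_0\le n$,
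$$0.03\sum_tT_tA_t\le n+2\sum_tT_tB_t+\frac2L\sum_tT_t=O(n).$$

Given the past, the number of positive samples in iteration $t$ is Poisson with mean at most $T_t(A_t+B_t)$. By (2) and a union bound, there are $O(n)$ positive samples in total. Each costs $O(L)$ queries, because $J=1$. $\square$

### B.3 Large edges

Whether or not the previous stage is run, this stage starts with $Qs/n\ge L^{14}$.

**Lemma 5.** *The large-edge stage has $O(\Phi(n,\gamma))$ iterations. If all alive edges have size at least $s$ when it starts, then with probability $1-O(n^{-2})$ it kills every edge and makes $o(Q)$ queries.*

*Proof.* Let $z=\ln(Qs/n)$. The loop runs only while $\gamma L\le z\le(1+\gamma)L$, and each iteration increases $z$ by $\ln(1+z/(4L))$.

- If $\gamma\le1$, the increase is at least $z/(8L)$, so there are $O(L\ln(1+1/\gamma))$ iterations.
- If $\gamma>1$, there are at most $1+L/\ln(1+\gamma/4)$ iterations.

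Since $1/L\le\gamma\le n$, both counts are $O(\Phi(n,\gamma))$, and also $O(L\ln L)$.

We maintain the invariant that all alive edges have size at least $s$. It implies that the load is at most $\frac ns\cdot\frac s{2n}=\frac12$. Consider an alive edge with $|e|<(1+z/(4L))s$. Using $\ln(2n/s)\le2L$,
$$Tp^{|e|}\ge\frac Q{L^5}\cdot\frac s{2n}\cdot e^{-z/2}=\frac{e^{z/2}}{2L^5}\ge\frac{L^2}2 .$$
By Lemma 2, (a) fails with probability at most $e^{-L^2/4}\le n^{-4}$.

Some $i$ in the range used for $\mathcal Z$ satisfies $2^{i-1}\le|e|\le2^i$. So (b) fails with probability at most $(7/8)^{32L}\le n^{-4}$. A union bound over edges and iterations preserves the invariant. Once $s>n$, no edge is alive.

By (2), each iteration draws $O(Q/L^5)$ samples. Each costs $O(L^3)$ queries, since $J=O(L^2)$. The total is $O(Q\ln L/L)=o(Q)$. $\square$

### B.4 Recovering the edges

**Lemma 6.** *If no edge is alive, the hypermatching can be recovered with $O(nL)$ queries in $O(L)$ rounds, or with at most $n^2/4$ queries in one round.*

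*Proof.* By Lemma 1, $V\setminus X$ consists of exactly one vertex from each edge. Let $e_v$ be the edge containing $v\in V\setminus X$. It is the only edge in $X\cup\{v\}$. Hence, for $Y\subseteq X$, we have $f((X\setminus Y)\cup\{v\})=0$ exactly when $Y$ meets $e_v$.

Testing all singletons $Y$ for all $v$ takes one round and $|X|\,|V\setminus X|\le n^2/4$ queries.

Alternatively, fix a balanced binary tree of subsets of $X$. For each $v$, test the root, and then, level by level, the children of the nodes that meet $e_v$. Each of the $O(L)$ levels takes one round and at most $2\sum_v|e_v|\le2n$ queries. $\square$

*Proof of Theorem 2.* Use the one-round recovery if $\gamma\ge1$, and the tree otherwise. The small-edge stage takes $O(L\ln L)$ rounds. It runs only when $\gamma<14\ln L/L$, in which case $\Phi(n,\gamma)=\Omega(L\ln L)$. Together with Lemmas 5 and 6, this gives the bound on rounds.

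By Lemmas 3–6, with probability $1-O(n^{-2})$ the execution without a budget cutoff returns the correct hypermatching and makes at most $O(nL)+o(Q)+Q/4$ queries. For large enough $C$ this is at most $Q$, so the cutoff is not reached. $\square$

## C Analysis of the Lower Bound

If $\ln Q>n^{1/100}$, then $\Phi(n,\gamma)=O(1)$, and for small $c$ the theorem concerns only algorithms that make no queries. These succeed with probability at most $1/n$ when the instance is one random singleton edge.

We therefore assume $\ln Q\le n^{1/100}$. Note that $Q\ge3n$ gives $\gamma\ge1/L$. Since the input distribution is fixed, it suffices to consider deterministic algorithms.

### C.1 The hard instance

Set $\delta=\exp(-L^{2/3})$ and $s_1=\lceil(\ln Q)^2/\delta\rceil$, so that $s_1\le n^{1/40}$. Define
$$\theta_i=\frac{48\ln(Qs_i/n)}L,\qquad a_i=\lceil(1+\theta_i)s_i\rceil,\qquad s_{i+1}=\lceil(1+\theta_i)a_i\rceil .$$
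Let $r+1$ be the last index with $s_{r+1}\le n^{1/12}$. Since $s_i\ge1/\delta$, we have $\theta_i\ge48L^{-1/3}$.

**Lemma 7.** *We have $s_{i+1}\le s_i^2$ for $i\le r+1$. Also, $r+1\le L^2$ and $r+1=\Omega(\Phi(n,\gamma))$.*

*Proof.* Since $\theta_is_i\ge1$, we have $s_{i+1}\le(1+2\theta_i)^2s_i$. For $i\le r+1$,
$$1+2\theta_i\le9+96\gamma\le96(1+\gamma)\le\ln Q .$$
As $s_i\ge(\ln Q)^2$, the first claim follows. Each step increases $\ln s_i$ by at least $1/L$, which gives $r+1\le L^2$.

For $\gamma\ge1$, use $s_{r+2}>n^{1/12}$ to obtain
$$r+1\ge\frac{L/12-L/40}{2\ln(96(1+\gamma))}=\Omega(\Phi(n,\gamma)).$$

For $\gamma\le1$, let $z_i=\ln(Qs_i/n)$. Then $z_{i+1}\le z_i+4\theta_i=(1+192/L)z_i$, and $\ln s_1\le2L^{2/3}$. Therefore
$$r+1\ge\frac L{192}\ln\frac{\gamma+1/12}{\gamma+2L^{-1/3}} .$$
The fraction inside the logarithm is at least $1.05$. It is also at least $1/(36\gamma^{1/3})$, because $1/L\le\gamma\le1$. Its logarithm is thus $\Omega(\ln(2+1/\gamma))$. $\square$

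Layer $i\le r+1$ has $m_i=\lfloor n/s_i^5\rfloor\ge n/(2s_i^5)$ labeled *slots*, each an ordered tuple of $s_i$ positions. Since the sizes are distinct integers,
$$\sum_{j\ge i}m_js_j\le n\sum_{k\ge s_i}k^{-4}\le n/s_i^3. \tag{4}$$
Fill all positions with distinct vertices, uniformly at random. The entries of each slot form one edge.

We say that a tuple lies in a family of sets if its set of entries does. For $U\subseteq V$, let $\mu^U_k$ be the uniform measure on $U^k$, with repeated entries allowed.

### C.2 A simulation that reveals edges

We run the algorithm for $r$ rounds against a simulated oracle, which also reveals the contents of some slots. Before round $i$, all slots in layers below $i$ have been revealed, and possibly some others. The remaining slots are *hidden*.

Let $U_i$ be the set of vertices in no revealed slot. By (4), $|U_i|\ge n/2$. The simulation maintains a family $\mathcal C_i$ of *cleared* sets, closed under taking subsets, with $\mathcal C_1=\emptyset$.

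For $i\le r+1$ and $S\subseteq V$, define
$$\mathcal B_i(S)=\{x\in(S\cap U_i)^{s_i}: x\notin\mathcal C_i\},\qquad\beta_i=s_i^6/n\le n^{-1/2}.$$
Call $S$ *heavy* at time $i$ if $\mu^{U_i}_{s_i}(\mathcal B_i(S))\ge\beta_i$, and *light* otherwise. Round $i$ proceeds as follows.

1. Form $\mathcal C_{i+1}$ by adding to $\mathcal C_i$ all subsets of this round's light queries.
2. Reveal every slot of layer $i$, and every slot that lies in $\mathcal C_{i+1}$.
3. Answer $1$ to every heavy query, and answer light queries truthfully.

The *history* before round $i$ records which slots were revealed in each earlier round, together with their contents. Every edge inside a light query is revealed, so the history determines all earlier answers. It therefore determines the queries of round $i$ and the family $\mathcal C_{i+1}$.

The simulation agrees with the real execution unless some heavy query is edge-free.

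**Lemma 8.** *Given the history before round $i\le r+1$, the hidden slots are uniformly distributed over all assignments of distinct vertices of $U_i$ in which no hidden slot lies in $\mathcal C_i$.*

*Proof.* Every assignment producing the history has this form. Conversely, take an assignment of this form that agrees with the history on the revealed slots. We show by induction on $j<i$ that it produces the same round $j$.

If the earlier rounds agree, then $\mathcal C_{j+1}$ is the same. The recorded slots have the same contents, so they are revealed or not exactly as recorded. The other slots belong to layers at least $i$ and avoid $\mathcal C_i\supseteq\mathcal C_{j+1}$, so they stay hidden. The claim follows because the prior is uniform. $\square$

### C.3 Few sets are cleared

We use Han's inequality [Han78]. For a random tuple $Y=(Y_1,\dots,Y_b)$ with finite range and $1\le k\le b$, the average of the entropies $H(Y_J)$ over all $k$-subsets $J\subseteq[b]$ is at least $\frac kbH(Y)$.

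**Lemma 9.** *Let $1\le k\le b$, $0\le\eta<1$, $\mathcal G\subseteq U^b$ and $\mathcal B\subseteq U^k$. Suppose that for each $x\in\mathcal G$, at least a $1-\eta$ fraction of the $k$-subsets $J\subseteq[b]$ satisfy $x_J\in\mathcal B$. Then*
$$\mu_b^U(\mathcal G)\le\big(2\,\mu_k^U(\mathcal B)^{1-\eta}\big)^{b/k}. \tag{5}$$
*Moreover, every family $\mathcal C$ closed under taking subsets satisfies*
$$\mu_b^U(\mathcal C)\le\mu_k^U(\mathcal C)^{b/k}. \tag{6}$$

*Proof.* Assume $\mathcal G\ne\emptyset$. Let $Y$ be uniform on $\mathcal G$ and let $q_J=\Pr[Y_J\in\mathcal B]$. Writing $h\le\ln2$ for the binary entropy and conditioning on whether $Y_J\in\mathcal B$, we get
$$H(Y_J)\le h(q_J)+k\ln|U|+q_J\ln\mu^U_k(\mathcal B).$$
The average of $q_J$ is at least $1-\eta$, and $H(Y)=b\ln|U|+\ln\mu^U_b(\mathcal G)$. Han's inequality gives
$$\frac kb\ln\mu^U_b(\mathcal G)\le\ln2+(1-\eta)\ln\mu^U_k(\mathcal B),$$
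which is (5).

For (6), let $\mathcal G$ and $\mathcal B$ be the tuples of lengths $b$ and $k$ that lie in $\mathcal C$. Every $q_J$ then equals $1$, so the term $h(q_J)$ vanishes. $\square$

The next lemma holds for every history, however the queries are chosen.

**Lemma 10.** *For every $i\le r+1$, we have $\mu^{U_i}_{s_i}(\mathcal C_i)\le\delta$. For every $i\le r$, we have $\mu^{U_i}_{s_{i+1}}(\mathcal C_{i+1})\le\delta/2$.*

*Proof.* The first bound holds for $i=1$. Assume it for some $i\le r$, and drop the index $i$ from $s,a,\theta,\beta,U$. Put $\eta=\frac\theta{2(1+\theta)}<\frac12$, so that $(1-\eta)(1+\theta)=1+\theta/2$.

Call $x\in U^a$ *fresh* if at most an $\eta$ fraction of its subtuples of length $s$ lie in $\mathcal C_i$. Each subtuple of a uniform $x$ is uniform in $U^s$. By Markov's inequality, the tuples that are not fresh have measure at most $\delta/\eta$.

A fresh tuple is not in $\mathcal C_i$. So if it lies in $\mathcal C_{i+1}$, it is contained in a light query $S$ of round $i$. At least a $1-\eta$ fraction of its subtuples then belong to $\mathcal B_i(S)$. By (5), the fresh tuples inside one light query have measure at most
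$$(2\beta^{1-\eta})^{a/s}\le(4\beta)^{(1-\eta)a/s}\le(4\beta)^{1+\theta/2}.$$
We have $4Q\beta\le(Qs/n)^7$ and $4\beta\le n^{-1/3}$. Summing over at most $Q$ queries, the fresh tuples in $\mathcal C_{i+1}$ have measure at most
$$(Qs/n)^7\,n^{-\theta/6}=(Qs/n)^{-1}\le1/s\le\delta .$$

Since $1/\eta=2+2/\theta\le L-1$, the two estimates give
$$\mu^U_a(\mathcal C_{i+1})\le L\delta\le\sqrt\delta .$$

A second increase in length removes the factor $L$. By (6) and $\theta\ge48L^{-1/3}$,
$$\mu^U_{s_{i+1}}(\mathcal C_{i+1})\le(L\delta)^{1+\theta}\le L\delta\cdot\delta^{\theta/2}\le L\delta\,e^{-24L^{1/3}}\le\delta/2 .$$
This is the second bound.

Finally, $|U\setminus U_{i+1}|\le n/s^3$ by (4), and $s_{i+1}\le s^2$. A uniform tuple in $U^{s_{i+1}}$ therefore has all its entries in $U_{i+1}$ with probability at least $1-2/s\ge1/2$. Conditioning on this event at most doubles the measure, which proves the first bound for $i+1$. $\square$

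### C.4 The hidden edges

In the next two lemmas, fix a history before round $i\le r+1$, and write $s=s_i$, $\beta=\beta_i$ and $U=U_i$. By (4), the hidden slots have at most $n/s^3$ positions in total.

**Lemma 11.** *Let $\mathcal B\subseteq U^s$ have measure at most $1/4$, and let $D$ be a possibly empty set of hidden slots of layer $i$. Condition further on no slot of $D$ taking a value in $\mathcal B$.*

*Choose $k$ positions of one hidden slot, where $s\le k\le s^2$. Given all other entries, the entries in these positions are uniform on a subset of $U^k$ of measure at least $1/2$. Consequently, any fixed vertex belongs to a hidden slot with probability at most $4/s^3$.*

*Proof.* By Lemma 8, the entries are uniform on the admissible tuples. A tuple $y\in U^k$ is admissible whenever the following three conditions hold.

- Its entries are distinct and avoid all other hidden entries. This fails on measure at most $k(n/s^3)/|U|\le2/s$.
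- It is not in $\mathcal C_i$, which ensures that the whole slot is not in $\mathcal C_i$. By Lemma 10 and (6), this fails on measure at most $\delta$.
- If the slot is in $D$, in which case $k=s$, then $y\notin\mathcal B$. This fails on measure at most $1/4$.

These measures sum to at most $1/2$.

Every hidden position belongs to some set of $s$ positions of its slot. It therefore holds a given vertex with probability at most $2/|U|\le4/n$. A union bound over positions gives the last claim. $\square$

**Lemma 12.** *Suppose at least half the slots of layer $i$ are hidden. Given the history, any fixed set $S$ that is heavy at time $i$ is edge-free with probability at most $Q^{-3}$.*

*Proof.* Tuples with a repeated entry have measure at most $s^2/|U|\le\beta/2$, and a single tuple has measure at most $\beta/2$. We can thus choose $\mathcal B\subseteq\mathcal B_i(S)$, consisting of tuples with distinct entries, with $\beta/2\le\mu^U_s(\mathcal B)\le\beta$.

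Consider the hidden slots of layer $i$ in order, and condition on the earlier ones not taking values in $\mathcal B$. A tuple $y\in\mathcal B$ is admissible for the next slot whenever it avoids the other hidden slots. By Lemma 11, this happens with probability at least $1-4/s^2$. Given all other slots, each admissible tuple has probability at least $|U|^{-s}$. The next slot therefore takes a value in $\mathcal B$ with probability at least
$$\mu^U_s(\mathcal B)(1-4/s^2)\ge\beta/4 .$$

A slot with a value in $\mathcal B$ is an edge inside $S$. So $S$ is edge-free with probability at most
$$(1-\beta/4)^{m_i/2}\le e^{-s/16}\le Q^{-3},$$
where we used $m_i\ge n/(2s^5)$ and $s\ge(\ln Q)^2$. $\square$

**Lemma 13.** *With probability at least $1-2L^4\delta$, for every $j\le r+1$, at least half the slots of layer $j$ are hidden before round $j$.*

*Proof.* A hidden slot of layer $j$ is revealed in round $i<j$ only if its first $s_{i+1}$ entries lie in $\mathcal C_{i+1}$. This family is determined by the history before round $i$. By Lemma 11 with $D=\emptyset$ and by Lemma 10, the conditional probability of this event is at most $2\mu^{U_i}_{s_{i+1}}(\mathcal C_{i+1})\le\delta$.

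The expected fraction of layer $j$ that is revealed before round $j$ is thus at most $r\delta$. Apply Markov's inequality and a union bound over the $r+1\le L^2$ layers. $\square$

### C.5 Proof of Theorem 3

Let $I$ be the output after $r$ simulated rounds. It is determined by the history before round $r+1$. Write $s=s_{r+1}$ and $U=U_{r+1}$.

A vertex of $U$ outside the hidden slots belongs to no edge, so it belongs to every maximal edge-free set. By (4), the output is therefore incorrect whenever $|U\setminus I|>n/s^3$.

Otherwise, Lemma 10 gives
$$\mu^U_s(\mathcal B_{r+1}(I))\ge1-\frac{s\,|U\setminus I|}{|U|}-\delta\ge1-\frac2{s^2}-\delta\ge\beta_{r+1},$$
so $I$ is heavy at time $r+1$.

It follows that the real execution can succeed only if, in the simulation, a heavy query or a heavy output is edge-free. By Lemmas 12 and 13, this has probability at most
$$(rQ+1)Q^{-3}+2L^4\delta=o(1).$$

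By Lemma 7, $r+1\ge c\,\Phi(n,\gamma)$ for an absolute constant $c>0$. An algorithm with fewer than $c\,\Phi(n,\gamma)$ rounds thus has at most $r$ rounds, and succeeds with probability $o(1)$. $\square$
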